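# A Five-Halves Law for Monochromatic Recording in Local, Self-Erasing Volume Media

Claude

*Autonomous unpublished manuscript*

The storage limit of a volume medium that is erased by its recording light is determined, up to a logarithmic factor, over all monochromatic exposure schedules. The response is assumed local, with rates linear in the intensity, and scattering of the recording light by the stored pattern is neglected. Let a large spherical crystal have radius $R$, in units of $\lambda/2\pi$, and receive a dose of at most $e^T$ at each point, where $10\ln R\le T\le R$. A fixed density of randomly placed two-state centers, written without observing their individual states, is shown to store $R^{5/2}\sqrt T$ bits, to within a factor $O(\sqrt{\ln R})$. The $1/M$ law for the amplitude of $M$ superimposed pages can be improved by a factor of order $\sqrt T$ using shell-shaped gratings, and by no more than order $\sqrt{T\ln R}$. At polynomial doses, capacity proportional to the volume is impossible even if the writer observes every center.

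## 1 Introduction

How much of a crystal can be programmed by light that enters through its surface? A crystal of size $R$ supports on the order of $R^3$ independent gratings [2], which is the reason for using it as a memory or as the weight matrix of a neural network. However, each exposure passes through the whole crystal and partly erases the earlier ones.

Abu-Mostafa and Psaltis [1, Section 4] gave two estimates that frame the problem. The medium can *hold* $n$ gratings, each with amplitude about $n^{-1/2}$ relative to saturation. But when $M$ pages are *recorded* with their equalizing schedule, each page retains amplitude $1/M$ rather than $1/\sqrt M$. They left open how to arrange the full three-dimensional pattern with external beams, and they stressed the difficulty of analyzing what a learning procedure can record.

The $1/M$ law, or $1/M^2$ law for diffraction efficiency, has become the standard measure of holographic media [3,4]. The work closest to ours is that of Brady and Psaltis [5]. They attributed the loss to the mismatch between the degrees of freedom of the volume and of its boundary. For holograms controlled through fractal sampling grids, they showed that the dynamic range falls inversely with the rank. Capacities have also been computed for particular multiplexing methods [6] and readout noise models [7]. Proposed escapes change the physics, by using polychromatic pulses [5], two-photon absorption [8], a sensitizing beam [9], or a different kind of storage cell [10]. These results do not say whether better exposures would suffice in the ordinary medium. The beams could be focused, shaped to have dark regions, varied in strength over many orders of magnitude, or chosen by feedback.

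We give a limit that covers all of these possibilities at one wavelength, for a local medium that does not disturb the recording light. Roughly speaking, the number of independent weights times the square of their overall contrast is at most the number of optical modes times the logarithm of the dose. We also give a recording method that attains this limit up to a factor $\ln R$. It improves on the $1/M$ law by an unbounded factor in a uniform, transparent crystal.

The upper bound rests on one observation. The dose that a point has *yet to receive* is given by a positive quadratic form that decreases with time, and such a form can be followed with few corrections, however complicated the schedule. Describing an object by the corrections made to an estimate of it is an idea from learning theory [11], which Aaronson applied to quantum states [12]. Our corrections are the rank-one log-determinant updates of metric learning [13]. The point here is that their potential function can only fall as the exposure proceeds.

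Section 2 states the model and the results. Section 3 counts the essentially different schedules, and Section 4 derives the upper bounds. Section 5 describes the recording method.

## 2 Formal results

The crystal is the ball $B$ of radius $R$, and the wavenumber is 1. There are two channels of illumination, $\sigma=+$ and $\sigma=-$. A *schedule* assigns to each channel, for a finite time, finitely many mutually incoherent waves $u_{\sigma j}(x,t)$. Each wave solves $\nabla^2u+u=0$ in a neighborhood of $B$ and is piecewise continuous in $t$. The intensities $I_\sigma=\sum_j|u_{\sigma j}|^2$ drive the medium according to

$$\frac{\partial A}{\partial t}=I_+(1-A)-I_-(1+A),\qquad A(x,0)=0. \tag{1}$$

This is the rate equation of a two-state photochromic. It also contains the usual local model of holographic writing and erasure. For a signal $u$ and a reference $v$, the choice $I_\pm=|u\pm v|^2/2$ gives

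$$\partial A/\partial t=2\,\mathrm{Re}(u\bar v)-(|u|^2+|v|^2)A .$$

The only restriction on a schedule is the budget

$$\int (I_++I_-)\,dt\le e^T\quad\text{at every point of }B,\qquad 10\ln R\le T\le R .$$

The final pattern $A$ of such a schedule is called *recordable*. Every run of a learning algorithm is a schedule, whatever feedback it uses.

Throughout, $R$ is sufficiently large. The letters $c,C$ denote positive constants independent of $R$ and $T$, and $\asymp$ denotes equality up to such constants. Norms and inner products of patterns are taken with respect to normalized volume on $B$.

Let $H(\gamma)$ be the logarithm of the largest number of recordable patterns at mutual rms distance at least $\gamma$.

**Theorem 1.** *There is a constant $\gamma_0>0$ such that*

*(a) $H(\gamma)\le C R^2T\ln R/\gamma^2$ for $7\sqrt{T/R}\le\gamma\le1$;*

*(b) $H(\gamma)\ge c R^2T/\gamma^2$ for $(T/R)^{1/3}\le\gamma\le\gamma_0$.*

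To compare this with the $1/M$ law, consider real orthonormal functions $g_1,\dots,g_n$, the gratings. Call them *programmable with amplitude* $a$ if, for at least half of all sign vectors $\varepsilon\in\{\pm1\}^n$, some recordable $A$ satisfies $\varepsilon_i\langle A,g_i\rangle\ge a$ for at least 99% of the indices.

A Hamming ball of radius $n/4$ contains at most $2^ne^{-n/8}$ sign vectors. We can therefore pick $e^{n/8}/2$ of the programmable vectors at mutual distance at least $n/4$. Their patterns are at squared distance at least $0.23n(2a)^2$, so

$$H(0.9\,a\sqrt n)\ge n/8-\ln 2. \tag{2}$$

**Corollary.** *If $n\le R^3$ gratings are programmable with amplitude $a$, then*
$$na\le CR\sqrt{T\ln R}.$$

*Proof:* Bessel's inequality gives $0.9a\sqrt n\le1$. If $0.9a\sqrt n<7\sqrt{T/R}$, then $na\le8R\sqrt T$. Otherwise combine (2) with Theorem 1(a). ∎

The equalizing schedule, with $M$ pages of about $R^2$ pixels, has $n\asymp MR^2$ and $a\asymp1/(MR)$, so $na\asymp R$. Section 5 obtains $na\asymp R\sqrt T$. The static amplitude $a\asymp n^{-1/2}$ of [1] cannot be recorded once $n\gg R^2T\ln R$.

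To measure storage in bits, we make the medium discrete. Fix $\rho>0$ and place $\lfloor\rho R^3\rfloor$ *centers* independently and uniformly in $B$. Their positions are known to the writer and the reader. Each center starts in an independent, equiprobable state $\pm1$. Channel $\sigma$ *hits* it at rate $I_\sigma$, and a hit sets its state to $\sigma$. Under a given schedule the final states are independent, with means given by (1).

We store $b$ bits by assigning a schedule to each of $2^b$ equally likely messages. The reader sees the final state of every center. Constants may now depend on $\rho$.

**Theorem 2.**

*(a) With probability tending to one over the positions, every method with average error at most $1/2$ has*
$$b\le CR^{5/2}\sqrt{T\ln R}.$$

*(b) For each $\eta>0$, with probability at least $1-\eta$ over the positions, some method with average error at most $\eta$ has*
$$b\ge c_\eta R^{5/2}\sqrt T .$$

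Thus capacity proportional to the volume requires a dose of $\exp(cR/\ln R)$, and a dose of $e^R$ suffices.

A *monitoring* writer is more powerful. It sees the initial states and every hit, and may change its plan after each hit. It must respect the budget in every run.

**Theorem 3.** *With probability tending to one over the positions, every monitoring method with average error at most $1/2$ has*
$$b\le CR^{8/3}(T\ln R)^{2/3}.$$

## 3 Degrees of freedom of an exposure schedule

### 3.1 Following the remaining dose

Continue each schedule with zero intensity after it ends, and define the remaining doses

$$q_\sigma(x,t)=\int_t^\infty I_\sigma(x,t')\,dt',\qquad q=q_++q_- .$$

A change of the time variable that carries these functions along does not affect the outcome of (1).

The following lemma uses no geometry. It applies to any fixed linear optical system, including one with lenses, mirrors, scatterers or absorption.

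**Lemma 4.** *Consider $m$ points, and schedules whose waves, restricted to these points, lie in a fixed complex space of dimension $D$. Suppose that no point receives a dose above $F\ge1$. Let $0<\gamma\le1/10$ and*
$$J=3D\gamma^{-2}\ln(1+mF/\gamma).$$
*The schedules fall into at most $\exp(CJ\ln 2m)$ classes such that any two in one class satisfy, after an increasing piecewise linear change of time,*

$$e^{-2\gamma}\le\frac{\tilde q_\sigma(x,t)+\gamma}{q_\sigma(x,t)+\gamma}\le e^{2\gamma}\qquad\text{for all }\sigma,x,t. \tag{3}$$

*Proof:* Choose a basis of the space that is orthonormal for summation over the $m$ points. A wave with coefficient vector $\xi$ has values $\phi_x^*\xi$, where $\sum_x\phi_x\phi_x^*=\mathbf 1$ and $|\phi_x|\le1$. Points with $\phi_x=0$ can be ignored. For a matrix $G$ write $G[x]=\phi_x^*G\phi_x$.

Fix one channel and put

$$Q(t)=\gamma\mathbf 1+\int_t^\infty\sum_j\xi_j\xi_j^*\,dt' .$$

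Then $Q(t)[x]=q_\sigma(x,t)+\gamma|\phi_x|^2$. The matrix $Q(t)$ is continuous and decreases in the positive semidefinite order, and $\operatorname{tr}Q(0)\le\gamma D+mF$.

We maintain a positive definite estimate $G$, initially $(\gamma+mF)\mathbf 1$, and consider

$$\Psi=\operatorname{tr}(QG^{-1})+\ln\det G .$$

Initially $\Psi\le D+D\ln(\gamma+mF)$. Applying $s-\ln s\ge1$ to the eigenvalues of $G^{-1/2}QG^{-1/2}$ shows that always

$$\Psi\ge D+\ln\det Q\ge D+D\ln\gamma .$$

While $G$ is held fixed, $\Psi$ cannot increase, because $Q$ decreases.

Let $\tau_x=Q[x]/G[x]$. Whenever some $\tau_x\ge e^\gamma$, put $s=\gamma$, and whenever some $\tau_x\le e^{-\gamma}$, put $s=-\gamma$. In either case make the correction

$$G^{-1}\ \leftarrow\ G^{-1}+(e^{-s}-1)\,\frac{\phi_x\phi_x^*}{G[x]} .$$

This preserves positive definiteness and multiplies $\det G$ by $e^s$. The change in $\Psi$ is

$$(e^{-s}-1)\tau_x+s\le1-e^s+s\le-\gamma^2/3 .$$

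Repeat until all $|\ln\tau_x|<\gamma$, and then let time advance. The bounds on $\Psi$ allow at most $J$ corrections during the whole schedule.

Do this for both channels. The *record* of the schedule lists the channel, the point and the sign of $s$ for every correction. Separators divide the list into groups made at the same time, beginning with a possibly empty group at time zero. The times themselves are not listed. There are at most $(4m+2)^{4J+1}$ records.

The record determines the estimates in force between consecutive groups. Given two schedules with the same record, match their corresponding time intervals linearly, and match the last, unbounded intervals by a translation. Then $Q[x]$ and $\tilde Q[x]$ are always within a factor $e^\gamma$ of the same number. Adding $\gamma(1-|\phi_x|^2)$ to both gives (3). ∎

### 3.2 Schedules in one class leave nearly the same pattern

Let $p=(1+A)/2$ be the probability that a center ends in state $+$.

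**Lemma 5.** *If (3) holds at a point, then at that point*
$$|\sqrt p-\sqrt{\tilde p}|+|\sqrt{1-p}-\sqrt{1-\tilde p}|\le C\gamma .$$
*In particular, $|A-\tilde A|\le C\gamma$.*

*Proof:* Extend both schedules to negative times with $I_+=I_-=1$. This keeps $A=0$ and preserves (3).

Let $g(s)$ be the value of $q_+$ when $q=s$. The function $g$ is nondecreasing and 1-Lipschitz, with $g(0)=0$. Solving (1) gives

$$p=\int_0^\infty e^{-s}\,dg(s)=\int_0^\infty g(s)e^{-s}\,ds .$$

Put $\lambda=e^{2\gamma}$. At a time when $\tilde q=s$, (3) gives $q\le\lambda s+C\gamma^2$. Hence $\tilde g(s)\le\lambda g(\lambda s)+C\gamma^2$, and

$$\tilde p\le\int_0^\infty g(s)e^{-s/\lambda}ds+C\gamma^2\le p+2\gamma\int_0^\infty g(s)\,s\,e^{-0.8s}ds+C\gamma^2 .$$

By Cauchy–Schwarz and $g(s)\le s$, the last integral is at most $C\sqrt p$. Thus $\sqrt{\tilde p}\le\sqrt p+C\gamma$. Exchanging the schedules, and then the channels, gives the other three inequalities. ∎

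The particular form of (1) matters little. Suppose the local state is a vector $X$ with a fixed initial value and

$$\dot X=\sum_\sigma I_\sigma(W_\sigma-L_\sigma X),\qquad \|e^{-sL_\sigma}\|\le e^{-s}\quad(s\ge0),$$

so that every channel erases. The propagator $\Phi(t)$ from time $t$ to the end has norm at most $e^{-q(t)}$, and the final states differ by

$$\int\Phi(t)\sum_\sigma(W_\sigma-L_\sigma\tilde X)(I_\sigma-\tilde I_\sigma)\,dt .$$

Integrate by parts, using the boundedness of $\tilde X$ and $|q_\sigma-\tilde q_\sigma|\le C\gamma(1+q)$. The result has norm at most

$$C\gamma+C\gamma\int(1+q)e^{-q}\,(|dq|+|d\tilde q|)\le C\gamma .$$

The proof of Theorem 1(a) below therefore applies to such media, with $C$ and the constant 7 depending on the medium.

### 3.3 The number of modes

Let $B'$ be the concentric ball of radius $R-T$. *Truncate* a wave by deleting the terms of degree $\ell>100R$ from its spherical harmonic expansion. The truncated waves span a space of dimension $O(R^2)$.

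**Lemma 6.** *At every point of $B'$, truncation changes the remaining doses and the final value of $A$ by at most $R^{-100}$.*

*Proof:* The radial factor of degree $\ell$ is $j_\ell(r)=\sqrt{\pi/2r}\,J_{\ell+1/2}(r)$. For $\ell>100R$, inequality (A1) of the appendix gives $rj_\ell'/j_\ell\ge\ell/2$ on $(0,R]$. Hence $j_\ell(r)/j_\ell(R)\le e^{-T\ell/2R}$ in $B'$.

A spherical harmonic of degree $\ell$ is bounded by $\sqrt{2\ell+1}$ times its rms value. Use the budget on the surface of $B$ and Minkowski's inequality. The square root of the dose carried by the deleted terms at a point of $B'$ is then at most

$$e^{T/2}\sum_{\ell>100R}\sqrt{2\ell+1}\,e^{-T\ell/2R}\le e^{-40T}.$$

By Cauchy–Schwarz, the absolute changes in the two intensities have total time integral at most $e^{-30T}\le R^{-300}$. By (1), $A$ changes by at most twice this amount. ∎

In particular, take $m\le R^7$ points of $B'$ and a precision $R^{-1}\le\gamma\le1/10$. Lemma 4, applied to the truncated waves, divides all schedules within the budget into at most

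$$\mathcal N=\exp\!\left(CR^2T\ln R/\gamma^2\right) \tag{4}$$

classes. By Lemma 6, the conclusion of Lemma 5 holds for the original schedules in each class.

## 4 Limits on storage

### 4.1 Distinguishable holograms

*Proof of Theorem 1(a):* Take $N\ge2$ recordable patterns at mutual distance at least $\gamma$. We may assume $\ln N\le R^5$ by passing to a subfamily, since the bound to be proved is $O(R^3\ln R)$.

Consider the mean square difference of two of the patterns. The shell $B\setminus B'$ contributes at most $12T/R\le\gamma^2/4$. The points where the difference is below $\gamma/2$ contribute at most $\gamma^2/4$. So the patterns differ by at least $\gamma/2$ on a subset of $B'$ of relative volume at least $\gamma^2/8$.

Choose $\lceil16\gamma^{-2}\ln N\rceil\le R^7$ uniform random points of $B$. With positive probability they meet this subset for every pair. Fix such points, keep those in $B'$, and apply (4) with precision a small constant times $\gamma$. By Lemma 5, the $N$ schedules lie in different classes. ∎

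### 4.2 Capacity in bits

Call a center *inner* if it lies in $B'$. With probability tending to one, the number $m_0$ of other centers is at most $4\rho R^2T$. This is the only property of the positions used in this section.

*Proof of Theorem 2(a):* Put $\gamma=(T\ln R/R)^{1/4}$. If $\gamma>1/10$, the trivial bound $b\le\rho R^3+1$ suffices. Otherwise apply (4) to the inner centers.

For each class choose a representative, with probabilities $\tilde p$, and define a product distribution $\bar P$ as follows. An inner center is $+$ with probability $\bar p=(\tilde p+\gamma^2)/(1+2\gamma^2)$, and any other center is $+$ with probability $1/2$. For every schedule in the class, Lemma 5 gives

$$\frac{(p-\bar p)^2}{\bar p}+\frac{(p-\bar p)^2}{1-\bar p}\le C\gamma^2$$

at each inner center. The distribution $P$ of the final states therefore satisfies

$$\sum_yP(y)^2/\bar P(y)\le Z:=2^{m_0}e^{CR^3\gamma^2}.$$

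Let $E_j$ be the set of configurations decoded as message $j$, and let $\bar P_j$ be the distribution attached to its class. The sets $E_j$ are disjoint, so $\sum_j\bar P_j(E_j)\le\mathcal N$. Two applications of Cauchy–Schwarz give

$$\tfrac12\le2^{-b}\sum_jP_j(E_j)\le2^{-b}\sum_j\sqrt{Z\bar P_j(E_j)}\le\sqrt{2^{-b}Z\mathcal N}.$$

Thus

$$b\le C\left(R^2T+R^3\gamma^2+R^2T\ln R/\gamma^2\right)\le CR^{5/2}\sqrt{T\ln R}.\qquad∎$$

In the general setting of Lemma 4, with $m\ge2$ centers, the same argument with $\gamma^4=D\ln m\,\ln(mF)/m$ gives

$$b\le C\sqrt{mD\,\ln m\,\ln(mF)}.$$

Apart from logarithms, the capacity is at most the geometric mean of the number of centers and the number of modes.

### 4.3 Writing with monitoring

Under monitoring the final states are no longer independent. We show instead that most of them are determined by the record and by randomness unrelated to the message.

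*Proof of Theorem 3:* Put $\gamma=(T^2/(R\ln R))^{1/3}$. Again the claim is trivial unless $\gamma\le1/10$.

Measure time by the total dose delivered to all centers plus the total truncated dose delivered to the inner centers. All these intensities are then at most 1, and every run ends by time $CR^3e^T$.

Form the record of Lemma 4 for the truncated waves at the inner centers. Append the time of each group, rounded down to a multiple of $\gamma^2$. There are at most $e^\Lambda$ such *timed records*, where $\Lambda=CR^2T^2/\gamma^2$. For two runs with the same timed record, the change of time in (3) moves no instant by more than $\gamma^2$. Hence, with no change of time,

$$|q_\sigma-\tilde q_\sigma|\le C\gamma(1+\tilde q_\sigma). \tag{5}$$

Fix a timed record and one representative run, denoted by a tilde. For an inner center $x$, let $t_x$ be the first time at which $\tilde q(x,t)\le\ln R$. This time is deterministic. Let $d_\sigma(t)$ be the dose received by $x$ between $t_x$ and $t$. By (5), every run with this timed record has

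$$|d_\sigma(t)-\tilde d_\sigma(t)|\le\delta:=C\gamma\ln R\qquad(t\ge t_x).$$

Generate the hits at $x$ after $t_x$ from independent unit-rate Poisson processes $\Pi_{x\sigma}$: a hit occurs when $d_\sigma$ reaches a point of $\Pi_{x\sigma}$. Generate all other hits from separate randomness. This gives the correct law for every message, and we use the same processes and initial states for all messages.

Let $\theta_\sigma$ be the last point of $\Pi_{x\sigma}$ below $\tilde d_\sigma(\infty)$, if there is one. Call $x$ *doubtful* in any of these cases:

1. Some $\Pi_{x\sigma}$ has a point within $\delta$ of $\tilde d_\sigma(\infty)$.
2. $t_x>0$ and neither $\theta_+$ nor $\theta_-$ exists.
3. The pair $(\theta_+,\theta_-)$ is within $\delta$, in both coordinates, of a point on the curve $(\tilde d_+,\tilde d_-)$.

The first two events have probabilities at most $4\delta$ and $1/R$. For the third, put $s_\sigma=\tilde d_\sigma(\infty)-\theta_\sigma$. The pair $(s_+,s_-)$ has density at most $e^{-s_+-s_-}$. Each line $s_++s_-=\text{const}$ meets the $\delta$-neighborhood of a monotone curve in a set of diameter $O(\delta)$. So the centers are doubtful independently, each with probability at most $C\delta$.

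If $x$ is not doubtful, all runs with this timed record leave it in the same state. Indeed, they all use the same Poisson points. If there are none, then $t_x=0$ and the initial state survives. If both $\theta_+$ and $\theta_-$ exist, all these runs reach them in the same order, because two monotone curves that stay within $\delta$ of each other can pass on opposite sides of a point only in case 3.

Put $\Lambda_1=\Lambda+C'R^3\delta+2$ with $C'$ large. By the exponential Markov inequality, more than $\Lambda_1$ centers are doubtful with probability at most $e^{-\Lambda-2}$. Outside that event, the runs with this timed record end in at most $2^{m_0+\Lambda_1}$ configurations, and each configuration is decoded as one message. Summing over messages and timed records gives

$$2^{b-1}\le e^\Lambda\left(2^{m_0+\Lambda_1}+2^be^{-\Lambda-2}\right).$$

Therefore

$$b\le C\left(R^2T+R^2T^2/\gamma^2+R^3\gamma\ln R\right)\le CR^{8/3}(T\ln R)^{2/3}.\qquad∎$$

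## 5 A recording architecture

A wave of high angular momentum is exponentially weak inside its turning radius. We use such waves to write concentric shells from the inside outward. Each shell receives $M$ superimposed pages, and little of the light reaches the shells already written. The cost is a large dose in the unwritten outer region, which is what the budget pays for.

### 5.1 Waves and gratings

Put $\kappa=(c_0T/R)^{1/3}$ and $w=\kappa^2R$, where $c_0\le1/120$ is a constant. For large $R$ we have $\kappa^3R\ge1$. Use cylindrical coordinates $(r,\theta,z)$. For a constant $K\ge2$, take all radii $r_i=R/4+iK/\kappa\le R/2$ with $i\ge1$, and the shells

$$S_i=\{r_i-1/\kappa\le r\le r_i,\ |z|\le R/2\}.$$

There are $\asymp\kappa R$ shells, each of relative volume $\nu_i\asymp1/(\kappa R)$.

A wave for shell $i$ is specified by $\zeta\in(2\pi/R)\mathbb Z$ with $|\zeta|\le1/2$, and an integer $\ell$ with

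$$w\le\ell-kr_i\le2w,\qquad k=\sqrt{1-\zeta^2}.$$

The wave is the exact solution

$$\psi=f(r)e^{\mathrm i(\ell\theta+\zeta z)},\qquad f(r)=J_\ell(kr)/J_\ell(kr_i).$$

The appendix shows that, with absolute constants,

$$0\le f\le e^{-\kappa(r_i-r)}\ \ (r\le r_i),\qquad f\ge c\ \text{ on }S_i,\qquad |f|\le CR^{1/3}e^{30\kappa^3R}\ \text{ everywhere}. \tag{6}$$

The *signal* waves $\psi_s$ are all those with $|\zeta|\le1/10$. Their number is $P\asymp\kappa^2R^2$. The *reference* waves $\psi_j$ are $M$ waves whose values of $\zeta$ lie in $[1/4,1/2]$ and are at least $60\kappa^2$ apart. They exist whenever $M\le\kappa^{-2}/300$. Put

$$\omega_{sj}=(\ell_s-\ell_j)\theta+(\zeta_s-\zeta_j)z .$$

These phases have distinct frequencies. Suppose $\omega_{sj}=\omega_{s'j'}$, and put $\xi=|\zeta_s-\zeta_{s'}|=|\zeta_j-\zeta_{j'}|$. The slope $|dk/d\zeta|$ is at most $0.11$ in the signal range and at least $0.25$ in the reference range. Hence

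$$0.25\,r_i\xi-w\le|\ell_j-\ell_{j'}|=|\ell_s-\ell_{s'}|\le0.11\,r_i\xi+w .$$

This gives $\xi<60\kappa^2$, so $j=j'$ and $s=s'$.

All the differences $\zeta_s-\zeta_j$ are negative. The functions $\cos\omega_{sj}$ are therefore orthogonal, with mean square $1/2$, on every cylinder $r=\text{const}$ in $S_i$. The total number of these gratings over all shells is

$$n\asymp M(\kappa R)^3\asymp MR^2T. \tag{7}$$

### 5.2 Exposure schedule

Give each grating a sign $\varepsilon_{sj}$, and form the pages $u_j=P^{-1/2}\sum_s\varepsilon_{sj}\psi_s$. For $i=1,2,\dots$ in turn, apply the waves of shell $i$ for unit time with intensities

$$I_\pm=\frac d{2M}\sum_j|u_j\pm\psi_j|^2+\frac d{2P}\sum_s|\psi_s|^2,$$

where $d\ge1$ is a constant. By (6), the total dose is everywhere at most $R^4e^{60\kappa^3R}\le e^T$.

Let $Z_{sj}$ be the average of $A\cos\omega_{sj}$ over the corresponding shell, after all shells have been written.

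**Proposition 7.** *There is an absolute constant $c_1>0$ with the following property. For every $\beta>0$ one can choose $d$, $K$ and $M_0$, depending only on $\beta$, such that for $M_0\le M\le\kappa^{-2}/300$ and independent uniform signs, the expected fraction of gratings violating*
$$\varepsilon_{sj}Z_{sj}\ge\alpha:=\frac{c_1}{4M\sqrt P}$$
*is at most $\beta$.*

*Proof:* Fix a point, and let $\|\cdot\|_p$ denote the $L^p$ norm over the signs. For one stage write

$$I=I_++I_-,\qquad \Delta=I_+-I_-=\frac{2d}{M\sqrt P}\sum_{s,j}\varepsilon_{sj}f_sf_j\cos\omega_{sj}.$$

By (1), the stage replaces $A$ with

$$e^{-I}A+h(I)\Delta,\qquad h(t)=(1-e^{-t})/t. \tag{8}$$

The function $h$ is decreasing, with $h\le1$ and $|h'(t)|\le t^{-2}$.

Let $U$ and $V$ be the averages of $f_s^2$ and $f_j^2$. The mean of $I$ is $\bar I=d(2U+V)$, and always $I\ge d(U+V)\ge\bar I/2$. The pages are independent, so the Khintchine and Marcinkiewicz–Zygmund inequalities give

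$$\|\Delta\|_4+\|I-\bar I\|_4\le C\bar I/\sqrt M. \tag{9}$$

It follows that

$$\|A_{\rm new}\|_2\le e^{-\bar I/2}\|A\|_2+(1-e^{-\bar I/2})\,C/\sqrt M .$$

By induction, $\|A\|_2\le C/\sqrt M$ at every point after every stage, however large the dose.

Now take a point of $S_i$. At stage $i$ we have $cd\le\bar I\le3d$. By (8) and (9), the value just after this stage differs from $h(\bar I)\Delta$, in $L^2$, by at most $Ce^{-cd}/\sqrt M+C/M$.

At stage $i+l$, (6) bounds the mean intensity at this point by $3de^{-2lK}$. That stage changes $A$ by at most $I|A|+|\Delta|$, and its signs are independent of the current $A$. The change therefore has $L^2$ norm at most $Cde^{-2lK}/\sqrt M$.

Consequently the final pattern on $S_i$ is

$$A=\sum_{s,j}\varepsilon_{sj}\mu_{sj}(r)\cos\omega_{sj}+E,\qquad \mu_{sj}=\frac{2d\,h(\bar I)f_sf_j}{M\sqrt P}\ge\frac{c_1}{M\sqrt P},$$

where

$$\|E\|_2\le\delta/\sqrt M,\qquad \delta=C\left(e^{-cd}+M^{-1/2}+de^{-2K}\right).$$

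The constant $c_1$ is absolute, because $d\,h(\bar I)\ge d\,h(3d)\ge(1-e^{-3})/3$.

The sum contributes at least $2\alpha$ to $\varepsilon_{sj}Z_{sj}$. By Bessel's inequality, the squared contributions of $E$ to the $MP$ coefficients have expected sum at most $\delta^2/2M$. The expected fraction of these contributions that exceed $\alpha$ in magnitude is therefore at most $8\delta^2/c_1^2$. Choose $d$, and then $K$ and $M_0$, to make this at most $\beta$. ∎

### 5.3 Readout

*Proof of Theorem 1(b):* Take $c_0=1/120$ and $\beta=1/200$. The functions $\sqrt{2/\nu_i}\,\mathbf 1_{S_i}\cos\omega_{sj}$ are orthonormal, and their inner products with $A$ are $\sqrt{2\nu_i}\,Z_{sj}$. By Proposition 7 and Markov's inequality, they are programmable with amplitude

$$a\asymp\frac1{M(\kappa R)^{3/2}} .$$

Together with (7), this gives $na\asymp R\sqrt T$ and $a\sqrt n\asymp M^{-1/2}$.

Take $M=\lfloor c/\gamma^2\rfloor$, with $c\le1/300$ small enough that $0.9a\sqrt n\ge\gamma$. Since $\kappa\le\gamma\le\gamma_0$, this $M$ is in the allowed range when $\gamma_0$ is small. Now (2) and (7) give the result. ∎

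*Proof of Theorem 2(b):* Let $m=\lfloor\rho R^3\rfloor$, and let $Y_x$ be the final state of center $x$. The reader estimates $\varepsilon_{sj}$ by the sign of

$$\hat Z_{sj}=\frac1{m\nu_i}\sum_{x\in S_i}Y_x\cos\omega_{sj}(x).$$

Given the recorded signs, and averaging over positions and states, this has mean $Z_{sj}$ and variance at most $1/(m\nu_i)$. Chebyshev's inequality gives

$$\Pr\left(|\hat Z_{sj}-Z_{sj}|\ge\alpha\right)\le CM^2\kappa^3/\rho .$$

Put $\beta=\eta^2/16$. Choose $M=\lfloor c_2\kappa^{-3/2}\rfloor$ with $c_2$ small enough that this probability is at most $\beta$. Then choose $c_0$ small enough that $M_0\le M\le\kappa^{-2}/300$ for all $T\le R$. For uniform signs, the expected fraction read incorrectly is at most $2\beta$, and

$$n\asymp\kappa^{3/2}R^3\asymp R^{5/2}\sqrt T .$$

Take a code with at least $e^{n/8}$ words and minimum distance at least $n/4$. Multiply all its words coordinatewise by one uniform random sign vector, so that each word becomes uniform. Nearest-word decoding fails only if at least $n/8$ signs are wrong, which has probability at most $16\beta=\eta^2$.

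Fix a multiplier for which the error, averaged over messages and positions, is at most $\eta^2$. By Markov's inequality, the average error is at most $\eta$ with probability at least $1-\eta$ over the positions. ∎

## 6 Conclusion

In a local, self-erasing medium that does not disturb the recording light, no monochromatic schedule with polynomial dose improves the $1/M$ law by more than a factor $O(\ln R)$. This includes the schedules produced by learning algorithms. Larger doses help only through the square root of their logarithm, and recording in shells achieves that gain. Without monitoring, the resulting capacity is $R^{5/2}\sqrt T$ bits, up to a factor $O(\sqrt{\ln R})$.

Two gaps remain. We have not removed the factor $\sqrt{\ln R}$. For a monitoring writer at polynomial dose, we have shown only that the exponent lies between $5/2$ and $8/3$. The results are asymptotic, and the constants have not been optimized. They do not cover self-diffraction, nonlocal charge transport, broadband light, or gated and two-photon media. A recording method that reaches the volume limit at polynomial dose must rely on some such departure from the model.

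## APPENDIX

For $\nu\ge1$ and $0<x\le\nu$ we have $J_\nu(x)>0$ [14]. We claim that $y=xJ_\nu'/J_\nu$ satisfies

$$\sqrt{\nu^2-x^2}\le y(x)\le\sqrt{\nu^2-x^2+\nu^{4/3}} . \tag{A1}$$

Bounds of this kind are classical, and the proof is short. Bessel's equation gives

$$xy'=\nu^2-x^2-y^2,\qquad y=\nu-\frac{x^2}{2\nu+2}+O(x^4).$$

Both inequalities are therefore strict for small positive $x$. At a first contact with the lower curve at some $x<\nu$, we would have $y'=0$, while that curve has negative slope. At a first contact with the upper curve $y_1$, we would have $xy'=-\nu^{4/3}<-x^2/y_1=xy_1'$. Neither contact is possible, which proves (A1).

We now derive (6), taking $\nu=\ell$ and noting that $\ell\le R$. For $r\le r_i$,

$$\frac{f'}f=\frac{y(kr)}r\ge\frac{\sqrt{2wkr_i}}{r_i}\ge\kappa .$$

This gives the first estimate.

For $k(r_i-1/\kappa)\le x\le\ell$ we have $\ell-x\le3w$ and $R^{4/3}\le\kappa^2R^2$, because $\kappa^3R\ge1$. Hence $y(x)\le\sqrt7\,\kappa R$. Also $x\ge R/5$, so $y/x\le14\kappa$. Integrating across the shell gives $f\ge e^{-14}$ on $S_i$.

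Integrating from $kr_i$ to $\ell$ gives $J_\ell(kr_i)\ge e^{-28\kappa^3R}J_\ell(\ell)$. The third estimate follows from the standard facts $|J_\ell|\le1$ on the real line and $J_\ell(\ell)\asymp\ell^{-1/3}$ [14].
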